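# Instance-Optimal TV Certificates for GFlowNets

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative Flow Networks (GFlowNets) are trained to sample objects in proportion to a reward, and their users need to know how far a trained sampler is from that goal. Lei et al. (2026) certify the total variation (TV) error using the extreme values of the sampled trajectory balance residuals, but their certificates can be vacuous for accurate models. We first find, in closed form, the best possible certificate based on the largest sampled loss. We then construct a finite-sample certificate that approaches the true terminal error. It needs no partition function, coverage constant or bound on the loss, and $O(\log(1/\alpha)/\varepsilon)$ target samples bring it within $\varepsilon$ of that error. Finally, we prove that it is optimal on each individual GFlowNet. Any error level below one half that some valid residual-based certificate establishes, ours establishes with a universal constant times as many samples. At high confidence the constant tends to one, up to an additive error of order $\log(1/\alpha)$ divided by the sample size.

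## 1 Introduction

GFlowNets build an object through a sequence of decisions and aim to produce it with probability proportional to its reward (Bengio et al., 2021). The trajectory balance (TB) objective guarantees this when the loss vanishes on every trajectory (Malkin et al., 2022). A trained network has nonzero loss, however, and only a small sample of its trajectories can be inspected.

Lei et al. (2026, Theorem 3.6) obtained a guarantee for this situation. If $\hat c^{\,2}$ is the largest TB loss among $m$ target trajectories and $n$ forward trajectories, then with confidence $1-2\alpha$,

$$
\mathrm{TV}(P_T,\pi)\le (e^{2\hat c}-1)+(1-\alpha^{1/m})+(1-\alpha^{1/n}), \tag{1}
$$

where $P_T$ is the learned terminal distribution and $\pi$ is the target. Their Theorem 3.11 is a variant with reference flows. In three of their seven experimental settings the reported certificate is $1$, although the final true errors lie between $0.03$ and $0.07$. They leave tighter certificates and continuous state spaces as open directions. We therefore ask: *how small can a valid certificate be on a given GFlowNet, and can one procedure achieve this on all GFlowNets at once?*

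There are three obstacles. A maximum ignores how rarely a large loss occurs. An average that measures TV requires the unknown partition function. Also, TB compares distributions over trajectories, which may differ even when the terminal distributions agree. We overcome all three, with the following results.

1. We determine the exact optimal form of (1), which holds at the higher confidence $1-\alpha$ (Theorem 3.1).
2. We give an explicit certificate that approaches the trajectory error on the same data, and the terminal error when backward rollouts are added (Theorems 3.4 and 3.5). It also applies to continuous spaces.
3. We prove matching upper and lower bounds for every individual GFlowNet at finite sample sizes (Proposition 3.6). They yield our main result, the instance optimality of this certificate (Theorem 3.7).

## 2 Preliminaries

**Notation.** A GFlowNet consists of a finite directed acyclic graph with initial state $s_0$ and terminal states $\mathcal X$, a reward $R>0$ on $\mathcal X$, forward and backward policies $P_F,P_B$ that are positive on edges, and a scalar $Z>0$. The target is $\pi=R/Z^*$, where $Z^*=\sum_xR(x)$ is unknown. For a complete trajectory $\tau$ ending at $x$, put

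$$
P(\tau)=\pi(x)P_B(\tau\mid x),\qquad Q(\tau)=P_F(\tau).
$$

The terminal marginals of $P$ and $Q$ are $\pi$ and $P_T$. We write $y^\pm=\max(\pm y,0)$. The letter $C$ denotes universal constants.

**Training objective.** The TB loss is $\mathcal L_{TB}=(\log\rho)^2$, where the *balance ratio* is

$$
\rho(\tau)=\frac{ZP_F(\tau)}{R(x)P_B(\tau\mid x)}=\kappa\,w(\tau),\qquad w=\frac{dQ}{dP},\quad \kappa=\frac Z{Z^*}. \tag{2}
$$

We can evaluate $\rho$, but neither $w$ nor $\kappa$.

**Total variation error.** The *terminal error* is $D_T=\mathrm{TV}(P_T,\pi)$, and the *trajectory error* is $D=\mathrm{TV}(P,Q)$. Marginalization gives $D_T\le D<1$.

**Certificates.** The model is fixed before sampling. We draw $\tau_1,\dots,\tau_m\sim P$ and $\tau_{m+1},\dots,\tau_{m+n}\sim Q$ independently, and set

$$
\rho_i=\rho(\tau_i),\qquad N=m+n,\qquad k=\min(m,n).
$$

A *level-$\alpha$ certificate* is a possibly randomized statistic $B$ with $\Pr(D_T\le B)\ge1-\alpha$ for every GFlowNet. We consider two classes.

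- A *ratio certificate* sees $\rho_1,\dots,\rho_N$. Both probabilistic bounds of Lei et al. are of this kind.
- A *rollout certificate* sees the sampled trajectories. For each sampled terminal state, it also sees every trajectory ending there, with its backward probability and its balance ratio. It can therefore simulate unlimited backward rollouts.

## 3 On the Tightness and Optimality of GFlowNet Certificates

Section 3.1 identifies exactly what the largest sampled loss can certify, and shows that a different statistic is needed. Section 3.2 introduces that statistic. Section 3.3 passes from trajectory error to terminal error, and Section 3.4 proves optimality. All proofs are in Appendix A.

### 3.1 What the Largest Sampled Loss Can Certify

Let $\hat c=\max_i|\log\rho_i|$. For $c\ge0$ and $q\in(0,1]$, define

$$
\Psi(c,q)=1-q+\frac{\big((e^c\sqrt q-1)^+\big)^2}{e^{2c}-1},
$$

where the fraction is read as zero at $c=0$.

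**Theorem 3.1 (Optimal maximum-loss certificate).** *With probability at least $1-\alpha$,*

$$
D_T\le D\le\Psi(\hat c,\alpha^{1/k})\le\tanh(\hat c/2)+1-\alpha^{1/k}. \tag{3}
$$

*Conversely, if a function $\Phi$ makes $\Phi(\hat c)$ a level-$\alpha$ certificate, then $\Phi(c)\ge\Psi(c,\alpha^{1/k})$ for every $c\ge0$.*

Compared with (1), the loss term is at least four times smaller, one sampling term disappears, and the failure probability is halved. For example, take $\hat c=0.35$, $m=n=1000$ and confidence $0.9$. Then (1) exceeds $1$, while $\Psi<0.175$. The bound also dominates Theorem 3.11 of Lei et al. on every data set (Appendix A.1).

The case $q=1$ of the proof shows that a uniform bound $\mathcal L_{TB}\le c^2$ implies $D_T\le\tanh(c/2)$, in place of their $1-e^{-2c}$. That special case is a known inequality for the Hilbert projective metric (Cohen and Fausti, 2023).

**Remark 3.2 (One more mode).** Consider the example of Lei et al.: a tree has $H$ leaves of unit reward, and the learned flow is correct except at one leaf, where it is $\xi\ll1$. Then $D_T=D<1/H$. Once that leaf is sampled, Theorem 3.1 forces every maximum-loss certificate to be at least $(1-\xi)/(1+\xi)$. Better constants cannot remove this gap.

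### 3.2 A Certificate That Follows the Error

For a candidate value $t>0$ of $\kappa$ and a weight $\beta\in[0,1]$, let

$$
g_t(\rho)=\frac{t-\rho}{mt+n\rho},\qquad f_{t,\beta}=\beta g_t^++(1-\beta)g_t^-\in[0,1/k].
$$

For a function $f$ of the ratio, define the population quantities

$$
M(f)=m\,\mathbb E_Pf+n\,\mathbb E_Qf,\qquad \sigma(f)^2=m\operatorname{Var}_Pf+n\operatorname{Var}_Qf.
$$

Our certificate always uses even sample sizes. The following estimates of $M(f)$ and $\sigma(f)^2$ are then unbiased:

$$
S(f)=\sum_{i=1}^Nf(\rho_i),\qquad \hat\sigma(f)^2=\sum_{j=1}^{N/2}\big(f(\rho_{2j-1})-f(\rho_{2j})\big)^2.
$$

Since $M(f)=\mathbb E_P[(m+nw)f]$, we have

$$
M(g_\kappa^\pm)=\mathbb E_P(1-w)^\pm=D. \tag{4}
$$

At $t=\kappa$, the sum $S(g_t^+)$ estimates the mass that the model undersamples, and $S(g_t^-)$ estimates the mass that it oversamples. The first increases with $t$ and the second decreases, so a wrong value of $t$ cannot inflate both. Mixing them with weight $\beta$ allows their sampling errors to cancel.

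**Definition 3.3 (Balanced certificate).** Let $r=r_\alpha>2$ solve $(3r+10)e^{-r^2/2}=\alpha$. Define

$$
I=\Big\{t>0:\ |S(g_t)|\le r\sqrt{2/k}+\frac{r^2}{6k}\Big\},
$$

$$
U=\min\Big\{1,\ \sup_{t\in I}\ \min_{\beta\in[0,1]}\big[S(f_{t,\beta})+r\hat\sigma(f_{t,\beta})\big]+\frac{4r^2}{3k}\Big\}. \tag{5}
$$

The set $I$ is a nonempty interval, because $S(g_t)$ increases continuously through zero. We have $r_{0.05}<3.5$, and $r_\alpha^2\sim2\log(1/\alpha)$ as $\alpha\to0$.

**Theorem 3.4 (Probabilistic TV bound without a loss cap).** *For every GFlowNet, $\Pr(D\le U)\ge1-\alpha$. Moreover, with probability at least $1-\alpha$,*

$$
U\le D+2r\sqrt{\min\Big\{\frac Dk,\ \frac{\chi^2(P\|Q)}n,\ \frac{\chi^2(Q\|P)}m\Big\}}+\frac{2r^2}k. \tag{6}
$$

In Remark 3.2, this gives $U=O(1/H+r^2/k)$ however small $\xi$ is.

The proofs of (3) and Theorem 3.4 use only the relation $dQ/dP=\rho/\kappa\in(0,\infty)$. They therefore hold on arbitrary measurable trajectory spaces. They also hold after conditioning both laws on a fixed set of terminal states, which gives subgraph certificates.

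### 3.3 Backward Rollouts: From Trajectory Error to Terminal Error

No ratio certificate falls below $D$ with probability greater than $\alpha$ (see (15) below). Yet $D$ can be far larger than $D_T$. If a single terminal state has two paths, with forward probabilities $(1-\xi,\xi)$ and backward probabilities $(\xi,1-\xi)$, then $D=1-2\xi$ and $D_T=0$.

To close this gap, we use the averaging construction of pseudo-marginal inference (Andrieu and Roberts, 2009; Cusumano-Towner and Mansinghka, 2017). For each $\tau_i$, draw $K-1$ further independent backward trajectories from its terminal state. Replace $\rho_i$ by the arithmetic mean of the $K$ ratios, including $\rho(\tau_i)$ itself. Let $U_K$ be (5) computed from these means, and put

$$
\Gamma=\sum_xP_T(x)\sqrt{\chi^2\big(Q(\cdot\mid x)\,\|\,P_B(\cdot\mid x)\big)}.
$$

**Theorem 3.5 (Certification of the terminal error).** *For every $K\ge1$, $U_K$ is a level-$\alpha$ rollout certificate. There are numbers $D=D_1\ge D_2\ge\cdots$ with*

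$$
D_T\le D_K\le D_T+\frac{\Gamma}{2\sqrt K}
$$

*such that Theorem 3.4 holds with $(U_K,D_K)$ in place of $(U,D)$. In particular, $\Pr(D_T\le U_K\le D_T+\varepsilon)\ge1-2\alpha$ whenever*

$$
m,n\ge\frac{4r^2}\varepsilon,\qquad n\ge\frac{64r^2\chi^2(P\|Q)}{\varepsilon^2},\qquad K\ge\frac{4\Gamma^2}{\varepsilon^2}.
$$

*Conversely, if a level-$\alpha$ rollout certificate is at most $\varepsilon\in(0,1)$ with probability at least $1/2$ on some GFlowNet, then $(1-\varepsilon)^m\le2\alpha$, whatever $n$ is.*

The certificate does not need to know $\Gamma$ or $\chi^2(P\|Q)$. They affect only how much simulation makes it tight.

Target samples are usually the scarce resource, and their optimal number is of order $\log(1/\alpha)/\varepsilon$. Bound (1) needs this many to certify a perfect model. With enough simulation, the same order suffices to certify the true error of any GFlowNet to within $\varepsilon$.

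### 3.4 Optimality on Every GFlowNet

A worst-case lower bound would leave room for much better certificates on particular models. We instead identify the best achievable value on each model. For $u\ge0$, define

$$
\Omega_{m,n}(u)=\max_{t\in[\kappa/2,\,2\kappa]}\ \min_{\beta\in[0,1]}\big[M(f_{t,\beta})+u\,\sigma(f_{t,\beta})\big]. \tag{7}
$$

This makes sense for real $m,n>0$. It is nondecreasing in $u$, it is at least $D$ by (4), and it satisfies

$$
\Omega_{am,an}(u)=\Omega_{m,n}(u/\sqrt a)\qquad(a>0). \tag{8}
$$

Let $\Omega^T$ be the same quantity for the laws $(\pi,P_T)$ and the ratio $\rho_T(x)=ZP_T(x)/R(x)$. We treat the two classes of certificates together, using the following notation.

| Class | Our certificate $U^\star$ | Error $D^\star$ | Benchmark $\Omega^\star$ |
|---|---|---|---|
| Ratio | $U$ | $D$ | $\Omega$ |
| Rollout | $U_K$, with $K\ge(2\Gamma N)^2$ at its own sample size $N$ | $D_T$ | $\Omega^T$ |

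**Proposition 3.6 (Matching bounds on each model).** *Fix a GFlowNet and either class, and let $\ell=\log(1/\alpha)$.*

*(i) For $\alpha\le\alpha'<1$, with probability at least $1-\alpha'$,*

$$
U^\star\le\Omega^\star_{m,n}(r_\alpha+r_{\alpha'})+\frac{Cr_\alpha^2}{k(1-D^\star)}.
$$

*(ii) Let $B$ be any level-$\alpha$ certificate in the class that uses at most $m$ target and $n$ forward samples. For $0<\varepsilon\le1/2$, with probability at least $1-\alpha^{\varepsilon^2/4}$,*

$$
B\ge\Omega^\star_{m,n}\big((1-\varepsilon)\sqrt{2\ell}\big)-\frac{36\,\ell}{\varepsilon k(1-D^\star)}.
$$

For fixed $\alpha'$, we have $r_\alpha+r_{\alpha'}\sim\sqrt{2\ell}$ as $\alpha\to0$. The arguments of the two bounds thus agree in their leading constant.

**Theorem 3.7 (Instance optimality).** *Fix a GFlowNet and either class. Let $B$ be any level-$\alpha$ certificate in that class using $(m,n)$ samples. Compute $U^\star$ at level $\alpha$ from $(m',n')$ samples.*

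*(a) Suppose $\alpha\le0.1$, $d\le1/2$ and $\Pr(B\le d)\ge1/2$. If $m'=n'\ge C(m+n)$, then*

$$
\Pr(U^\star\le d)\ge1-\alpha.
$$

*(b) For each $\varepsilon\in(0,1)$ there is an $\alpha_\varepsilon>0$, depending only on $\varepsilon$, with the following property. Suppose $\alpha\le\alpha_\varepsilon$, $d<1$ and $\Pr(B\le d)\ge\varepsilon$. If $m'\ge(1+\varepsilon)m$ and $n'\ge(1+\varepsilon)n$, then*

$$
\Pr\left(U^\star\le d+\frac{C\log(1/\alpha)}{\varepsilon(1-d)\min(m',n')}\right)\ge1-\varepsilon.
$$

The competitor $B$ may be designed specifically for the GFlowNet under consideration, provided that it remains valid on the others. The constants do not depend on the graph, the reward, the policies or the sample sizes.

### 3.5 Applications to GFlowNet Training

**Certifying a checkpoint.** Freeze the model, draw fresh samples, and report

$$
\min\{\Psi(\hat c,\alpha^{1/k}),\,U_K\},
$$

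with $\hat c$ computed from the original $N$ trajectories. This has confidence $1-2\alpha$. It never exceeds either probabilistic bound of Lei et al. on those trajectories, and it inherits the upper bounds above. It does not depend on how the model was trained. If several checkpoints are tested, the failure probability must be divided among them.

**Computation.** For fixed $t$, the inner objective in (5) is a convex function of $\beta$: a linear term plus the square root of a quadratic. Its coefficients take $O(N)$ time to compute. By (11) below, the resulting function of $\log t$ is Lipschitz with constant $(N+r\sqrt{2N})/(2k)$. A grid search therefore remains valid after adding the corresponding discretization error.

## 4 Related Work

**Guarantees for GFlowNets.** The closest work is Lei et al. (2026), from which we take the certification problem and the two-sample design. Silva et al. (2025a,b) study the effect of flow imbalance and prove generalization bounds. Hu et al. (2026) bound the terminal symmetric KL divergence by the population balance loss and a coverage ratio. Brunswic (2026) bounds TV by population losses of difference type. These last two results take population quantities as input, whereas (5) uses only sampled ratios.

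**Estimating distances.** With normalized probability evaluations, TV can be estimated from $O(\varepsilon^{-2})$ samples (Canonne and Rubinfeld, 2014). For known $\kappa$ and $m=n$, identity (4) is the usual mixture representation of TV. It appears in Price et al. (2026), who also average noisy likelihoods for autoregressive models.

The equation $S(g_t)=0$ defines the normalizer estimate of Bennett (1976) and of optimal bridge sampling (Meng and Wong, 1996). Relation (2) is a density ratio model, for which Yuan et al. (2020) develop asymptotic inference on the Youden index. Grosse et al. (2016) and Cusumano-Towner and Mansinghka (2017) use forward and reverse simulation to bound symmetric KL in expectation.

**Confidence bounds.** The variance term in (5) follows empirical Bernstein bounds (Maurer and Pontil, 2009). Maximizing over a confidence set for a nuisance parameter follows Berger and Boos (1994). Local benchmarks such as (7) are in the tradition of Donoho and Liu (1991) and Cai et al. (2013), and Shekhar and Ramdas (2023) prove instance-dependent bounds for a bounded mean. Our functional is nonsmooth and involves an unknown normalizer. What is new here is the optimal bound (3), the certificate (5), and its finite-sample optimality on each model.

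## 5 Conclusion and Discussion

We have found the optimal maximum-loss certificate and a single certificate that is optimal on every GFlowNet in the sense of Theorem 3.7. With backward rollouts, it certifies the terminal error to any desired accuracy.

As in Lei et al., global certification requires exact target samples. Our lower bounds cover the two classes of Section 2. They do not cover procedures that use $R$ and $P_F$ separately, such as enumeration of a small graph. We have not optimized the number of rollouts or the constant in Theorem 3.7, and we report no experiments.

## Appendix A. Proofs of Propositions and Theorems

We use Bernstein's inequality in the following form (Boucheron et al., 2013, Theorem 2.10). If $X_i\le b$ are independent and $\sum_i\mathbb EX_i^2\le v$, then

$$
\Pr\Big(\sum_i(X_i-\mathbb EX_i)>s\sqrt v+\frac{bs^2}6\Big)\le e^{-s^2/2}. \tag{9}
$$

Both $\sigma$ and $\hat\sigma$ are seminorms. The first comes from the bilinear form

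$$
\langle f,h\rangle=m\operatorname{Cov}_P(f,h)+n\operatorname{Cov}_Q(f,h).
$$

Any two positive distributions $(P,Q)$ on a finite set, together with any $\kappa>0$, are realized by a *one-step GFlowNet*. Its terminal states are the children of $s_0$, with $R=P$, $P_F=Q$ and $Z=\kappa$. For this model $D_T=D$.

### A.1 Proof of Theorem 3.1

**A deterministic bound.** Let $G=\{|\log\rho|\le c\}$, $a=P(G)$ and $b=Q(G)$. We claim that

$$
ab\ge q\quad\Longrightarrow\quad D\le\Psi(c,q).
$$

Replacing $c$ by $\max\{c,\frac12\log(1/q)\}$ preserves both the hypothesis and the value of $\Psi$. We may therefore assume $E:=e^{2c}\ge1/q$. If $E=1$, then $P=Q$. Otherwise,

$$
1-\Psi(c,q)=\frac{2\sqrt{Eq}-1-q}{E-1}\le q.
$$

On $G$ we have $w\in[l,lE]$, where $l=e^{-c}/\kappa$. Also $1-D\ge\int_G\min(1,w)\,dP$. If $l\ge1$ or $lE\le1$, this integral equals $a$ or $b$, and both are at least $q$.

In the remaining case $l<1<lE$, concavity gives

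$$
\min(1,w)\ge\frac{(lE-1)+w(1/l-1)}{E-1}\qquad(l\le w\le lE), \tag{10}
$$

with equality at both endpoints. Hence

$$
1-D\ge\frac{a(lE-1)+b(1/l-1)}{E-1}.
$$

Both coefficients are positive, so we may decrease $a,b$ until $ab=q$. Then $alE+b/l\ge2\sqrt{Eq}$, and $(1-a)(1-b)\ge0$ gives $a+b\le1+q$. This proves the claim.

**Validity.** Set $q=\alpha^{1/k}$. For each $c$ with $\Psi(c,q)<D$, the claim gives

$$
\Pr(\hat c\le c)=a^mb^n\le(ab)^k\le\alpha.
$$

The failure event lies in the union of these nested events, so its probability is at most $\alpha$. The last inequality in (3) follows from $(e^c-1)^2/(e^{2c}-1)=\tanh(c/2)$.

**Optimality.** Fix $c$. Choose $a,b\in(0,1)$ with $a^mb^n>\alpha$. Let $(a,b)$ tend to $(q,1)$ if $m\le n$, and to $(1,q)$ otherwise. We construct one-step models in which a set $G$ has masses $(a,b)$ and satisfies $|\log\rho|=c$ throughout. One further leaf carries the masses $(1-a,1-b)$.

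If $e^{2c}q\le1$, let $G$ be a single leaf and choose $Z$ so that its ratio is $e^c$. Then $D_T=|a-b|\to1-q=\Psi(c,q)$.

If $e^{2c}q>1$, let $G$ have two leaves with $w_\pm=e^{\pm c}\sqrt{b/a}$, and take $\kappa=\sqrt{a/b}$. Near the limit, both $1$ and $b/a$ lie strictly between $w_-$ and $w_+$. Positive masses with the required totals therefore exist, and (10) is an equality on $G$. Thus

$$
1-D_T=\frac{2e^c\sqrt{ab}-a-b}{e^{2c}-1}+\min(1-a,1-b)\longrightarrow1-\Psi(c,q).
$$

In both cases $\Pr(\hat c=c)>\alpha$, so validity forces $\Phi(c)\ge D_T$. Taking the limit finishes the proof. $\square$

**Comparison with the reference-flow bound.** Theorem 3.11 of Lei et al. has the form

$$
\rho_+/\rho_--1+\beta_m(\alpha)+\beta_n(\alpha),
$$

where $[\rho_-,\rho_+]$ contains $1$ and all sampled ratios, and $(1-\beta_j(\alpha))^j\le\alpha$. Hence $e^{\hat c}\le\rho_+/\rho_-$, which gives $\tanh(\hat c/2)\le(\rho_+/\rho_--1)/2$. Also $1-\alpha^{1/k}\le\beta_k(\alpha)$. So (3) is smaller.

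### A.2 Proof of Theorem 3.4

We first control all weights $\beta$ at once, with no factor that grows with the sample size.

**Lemma A.1.** *Let $f_0,f_1$ take values in $[0,b]$, let $s\ge1$, and fix $\iota\in\{-1,1\}$. With probability at least $1-(3s+8)e^{-s^2/2}$, every $f$ on the segment $[f_0,f_1]$ satisfies*

$$
\iota\big(S(f)-M(f)\big)\le s\sigma(f)+\frac{bs^2}6,\qquad \iota\big(\hat\sigma(f)-\sigma(f)\big)\le\frac{7bs}6.
$$

*Proof.* Modulo functions with $\sigma=0$, the segment lies in a Euclidean plane. Cut it into at most $J=\lceil2s\rceil$ pieces, each subtending an angle at most $\pi/J$ at the origin. If it passes through the origin, one cut there suffices, and both angles are taken to be zero.

Let $\gamma=\cos(\pi/(2J))$. If $f',f''$ are the endpoints of a piece, projection onto their bisector gives

$$
\sigma\big(xf'+(1-x)f''\big)\ge\gamma\big[x\sigma(f')+(1-x)\sigma(f'')\big]\qquad(0\le x\le1).
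$$

Apply (9) with parameter $\gamma s$ to the centered summands at each endpoint. Linearity then proves the first inequality on the whole segment. The failure probability is at most

$$
(J+1)e^{-\gamma^2s^2/2}\le(2s+2)e^{\pi^2/32}e^{-s^2/2}\le(3s+3)e^{-s^2/2}.
$$

For the second inequality, put $\partial_jf=f(\rho_{2j-1})-f(\rho_{2j})$ and

$$
\Delta(f,h)=\iota\Big(\sum_j\partial_jf\,\partial_jh-\langle f,h\rangle\Big).
$$

For fixed $f,h$ on the segment, this has mean zero. The products are independent, are bounded in absolute value by $b^2$, and have total second moment at most $b^2\sigma(f)^2$. So, except with probability $e^{-s^2/2}$,

$$
\Delta(f,h)\le bs\,\sigma(f)+b^2s^2/6.
$$

Let $f_*$ minimize $\sigma$ on the segment. Impose this bound for the five pairs $(f_*,f_*)$, $(f_*,f_e)$ and $(f_e,f_e)$, where $e\in\{0,1\}$. Every $f$ on the segment has the form $(1-x)f_*+xf_e$ with $x\in[0,1]$, and bilinearity gives

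$$
\Delta(f,f)\le bs\big[(1-x^2)\sigma(f_*)+x^2\sigma(f_e)\big]+b^2s^2/6.
$$

Minimality implies $\langle f_*,f_e\rangle\ge\sigma(f_*)^2$, so

$$
\sigma(f)^2\ge(1-x^2)\sigma(f_*)^2+x^2\sigma(f_e)^2.
$$

By Jensen's inequality the bracket above is at most $\sigma(f)$. We obtain

$$
\iota\big(\hat\sigma(f)^2-\sigma(f)^2\big)\le bs\,\sigma(f)+b^2s^2/6.
$$

For $\iota=1$, this gives $\hat\sigma\le\sigma+bs/2$. For $\iota=-1$, it gives $(\sigma-bs/2)^2\le\hat\sigma^2+5b^2s^2/12$, and hence $\sigma\le\hat\sigma+7bs/6$. $\square$

**Validity.** We have $M(g_\kappa)=0$, $|g_\kappa|\le1/k$ and $M(g_\kappa^2)\le2/k$. By (9), $\kappa\in I$ except with probability $2e^{-r^2/2}$.

Apply Lemma A.1 to $g_\kappa^-,g_\kappa^+$ with $b=1/k$, $s=r$ and $\iota=-1$. By (4), simultaneously for all $\beta$,

$$
D\le S(f_{\kappa,\beta})+r\hat\sigma(f_{\kappa,\beta})+\frac{4r^2}{3k}.
$$

Thus $D\le U$, except with probability $(3r+10)e^{-r^2/2}=\alpha$.

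**Size.** Let $V=\max_\pm M((g_\kappa^\pm)^2)$. Then $V\le D/k$, and

$$
V\le\mathbb E_P\frac{(1-w)^2}{m+nw}\le\min\Big\{\frac{\chi^2(P\|Q)}n,\frac{\chi^2(Q\|P)}m\Big\}.
$$

Four applications of (9), with total failure probability $4e^{-r^2/2}\le\alpha$, give for both $f=g_\kappa^+$ and $f=g_\kappa^-$

$$
S(f)\le D+r\sqrt V+\frac{r^2}{6k},\qquad S(f^2)\le\Big(\sqrt V+\frac r{2k}\Big)^2.
$$

For $t\le\kappa$, choose $\beta=1$, so that $0\le f_{t,\beta}\le g_\kappa^+$. For $t\ge\kappa$, choose $\beta=0$, so that $0\le f_{t,\beta}\le g_\kappa^-$. Nonnegative functions satisfy $\hat\sigma(f)^2\le S(f^2)$. Therefore

$$
U\le D+2r\sqrt V+\Big(\frac16+\frac12+\frac43\Big)\frac{r^2}k,
$$

which implies (6). $\square$

### A.3 Proof of Theorem 3.5

On tuples $(x,\tau^1,\dots,\tau^K)$ of trajectories ending at $x$, define

$$
P_K=\pi(x)\prod_jP_B(\tau^j\mid x),\qquad Q_K=\frac1K\sum_jP_F(\tau^j)\prod_{i\ne j}P_B(\tau^i\mid x).
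$$

These laws have terminal marginals $\pi$ and $P_T$, and

$$
\frac{dQ_K}{dP_K}=\bar w:=\frac1K\sum_jw(\tau^j).
$$

The averaged ratio $\kappa\bar w$ is symmetric in the trajectories. Its laws in our two samples are therefore its laws under $P_K$ and $Q_K$. Theorem 3.4 applies to this pair, with $D_K=\mathrm{TV}(P_K,Q_K)\ge D_T$.

Under $P_K$, the variables $w(\tau^j)$ are exchangeable, and their mean is the average of their leave-one-out means. By Jensen's inequality, $\mathbb E\varphi(\bar w)$ is nonincreasing in $K$ for every convex $\varphi$. This applies to $D_K$ and to both $\chi^2$ divergences.

Given $x$, these variables are independent, with mean $w_T(x)=P_T(x)/\pi(x)$ and variance $w_T(x)^2\chi^2(Q(\cdot\mid x)\|P_B(\cdot\mid x))$. Consequently,

$$
2(D_K-D_T)\le\mathbb E_{P_K}|\bar w-w_T|\le\Gamma/\sqrt K.
$$

Under the stated sample sizes, $D_K-D_T\le\varepsilon/4$, and the last two terms of (6) are at most $\varepsilon/4$ and $\varepsilon/2$.

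For the converse, attach a new terminal child to $s_0$, with target mass $\zeta\in(\varepsilon,1)$ and forward mass $\xi<\zeta-\varepsilon$. Multiply the old forward probabilities at $s_0$ by $1-\xi$, and divide $Z$ by $1-\xi$. All old ratios are preserved, and the terminal error now exceeds $\varepsilon$.

Conditional on missing the new leaf, the observations have their original law. Validity therefore gives $\frac12(1-\zeta)^m(1-\xi)^n\le\alpha$. Let $\xi\downarrow0$ and then $\zeta\downarrow\varepsilon$. $\square$

### A.4 Proof of Proposition 3.6(i)

**Dependence on $t$.** We begin with the ratio class and write $A=1-D$. Let $\dot g_t=\partial g_t/\partial\log t$. Direct calculation gives

$$
0\le\dot g_t=\frac{Nt\rho}{(mt+n\rho)^2}\le\frac1{2k},\qquad \Big|\frac{\partial\log\dot g_t}{\partial\log t}\Big|\le1. \tag{11}
$$

We have $M(\dot g_\kappa)=\mathbb E_P[Nw/(m+nw)]$. The integrand is a weighted harmonic mean, so it lies between $\min(1,w)$ and $(mw+n)/N$. Hence $A\le M(\dot g_\kappa)\le1$. For $t\in[\kappa/2,2\kappa]$, it follows from (11) and (4) that

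$$
A/2\le M(\dot g_t)\le2,\qquad M(g_t^\pm)\le3,\qquad M(|g_t|)\le4. \tag{12}
$$

Put $r=r_\alpha$, $s=r_{\alpha'}\le r$ and $z=r/\sqrt k$. If $z>A/24$, then $U\le1\le D+576z^2/A$, and we are done. Otherwise set

$$
\delta=16z/A<\log2,\qquad t_\pm=\kappa e^{\pm\delta}.
$$

**Locating $I$.** By (9) with parameter $2r$, except with probability $6e^{-2r^2}$,

$$
|S(g_t)-M(g_t)|\le4z+\tfrac23z^2\le5z\qquad\text{for }t\in\{t_-,\kappa,t_+\}.
$$

By (12), $\pm M(g_{t_\pm})\ge8z$. The threshold defining $I$ is at most $2z$. Monotonicity of $S(g_t)$ now gives $I\subseteq[t_-,t_+]$.

**Fluctuations of the sums.** Let $Y_v$ be either $(S-M)(\dot g_v\mathbf 1_{\rho<v})$ or $(S-M)(\dot g_v\mathbf 1_{\rho>v})$, for $v\in[t_-,t_+]$. Its centered summands are bounded by $1/(2k)$ and have total variance at most $1/k$. Using $e^y\le1+y+y^2$ for $|y|\le1$, we get

$$
\mathbb Ee^{r\sqrt k\,|Y_v|}\le2e^{r^2}.
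$$

By Jensen's inequality, the same bound holds when $|Y_v|$ is replaced by its average over $\log v\in[\log t_-,\log t_+]$. By Markov's inequality, both averages are at most $3z$, except with probability $4e^{-2r^2}$. Integrating the derivatives of $g_v^\pm$ then gives

$$
|(S-M)(f_{t,\beta}-f_{\kappa,\beta})|\le6\delta z\qquad(t\in I,\ 0\le\beta\le1).
$$

**Changes in the standard deviations.** Let $h=f_{t,\beta}-f_{\kappa,\beta}$ with $t\in I$. Then $|h|\le|g_t-g_\kappa|\le\delta/(2k)$, and $g_t-g_\kappa$ has constant sign. Therefore

$$
\sigma(h)^2\le\frac\delta{2k}\,|M(g_t-g_\kappa)|\le\frac{\delta^2}k,
$$

$$
\hat\sigma(h)^2\le2S(h^2)\le\frac\delta k\,|S(g_t)-S(g_\kappa)|\le\frac{7\delta z}k\le\frac{\delta^2}k.
$$

**Combining the bounds.** Apply Lemma A.1 to $g_\kappa^\pm$ with parameter $s$ and $\iota=1$. For all $t\in I$ and all $\beta$,

$$
\begin{aligned}
S(f_{t,\beta})+r\hat\sigma(f_{t,\beta})
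&\le M(f_{t,\beta})+(r+s)\sigma(f_{\kappa,\beta})+\tfrac43z^2+7\delta z\\
&\le M(f_{t,\beta})+(r+s)\sigma(f_{t,\beta})+\tfrac43z^2+9\delta z.
\end{aligned}
$$

Thus $U\le\Omega_{m,n}(r+s)+Cz^2/A$. Since $r>2$ and $r\ge s$, the total failure probability is at most

$$
(3s+8)e^{-s^2/2}+10e^{-2r^2}\le(3s+10)e^{-s^2/2}=\alpha'.
$$

**The rollout class.** Work with $(P_K,Q_K)$, and denote its benchmark by $\Omega^{(K)}$. For $\theta=t/\kappa\in[1/2,2]$, the function $h=f_{t,\beta}(\kappa\bar w)-f_{t,\beta}(\kappa w_T)$ satisfies

$$
|h|\le\frac{N\theta|\bar w-w_T|}{(m\theta+n\bar w)(m\theta+nw_T)}\le\frac{2N}m\cdot\frac{|\bar w-w_T|}{m+n\bar w}.
$$

It follows that $M(|h|)\le2N\Gamma/(m\sqrt K)\le1/k$. Since $|h|\le1/k$, we also have $\sigma(h)\le1/k$. Hence

$$
\Omega^{(K)}_{m,n}(u)\le\Omega^T_{m,n}(u)+(1+u)/k.
$$

If $1-D_T\le1/k$, the desired bound follows from $U_K\le1$. Otherwise, $D_K\le D_T+1/(4N)$ implies $1-D_K\ge(1-D_T)/2$. Applying the ratio case to $(P_K,Q_K)$ finishes the proof. $\square$

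### A.5 Proof of Proposition 3.6(ii)

Here $(P,Q,\rho)$ denotes the trajectory laws and ratio in the ratio class, and $(\pi,P_T,\rho_T)$ in the rollout class. Put $A=1-D^\star$. The numbers $m,n$ may be real upper bounds on the sample sizes. Fix $u>0$ and $0<\eta\le1/10$.

**Step 1: a nearby pair with larger error.** We construct a function $h$ of $\rho$, with $|h|\le\eta$ and $\sigma(h)\le u$, such that $P'\propto(1+h)P$ and $Q'\propto(1+h)Q$ satisfy

$$
D':=\mathrm{TV}(P',Q')\ge\omega:=\Big(\Omega^\star_{m,n}(u)-\frac{2u^2}{\eta kA}\Big)^+. \tag{13}
$$

Take $t$ attaining the maximum in (7). On the span of $g_t^\pm$, modulo functions with $\sigma=0$, we have $u\sigma(f)=\max_{\sigma(h)\le u}\langle f,h\rangle$. The finite-dimensional minimax theorem therefore provides $h_0$ with $\sigma(h_0)\le u$ and

$$
M(f)+\langle f,h_0\rangle\ge\Omega^\star_{m,n}(u)\qquad\text{for }f=g_t^+\text{ and }f=g_t^-.
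$$

Subtract a constant so that $h_0$ has mean zero under $Q$ if $n\ge m$, and under $P$ otherwise. The measure $\min(P,Q)$ has mass $A$. Integrating against it gives

$$
A(\mathbb E_Ph_0-\mathbb E_Qh_0)^2\le2\operatorname{Var}_Ph_0+2\operatorname{Var}_Qh_0\le2u^2/k.
$$

Hence $M(h_0^2)=\sigma(h_0)^2+k(\mathbb E_Ph_0-\mathbb E_Qh_0)^2\le3u^2/A$.

Let $h$ be $h_0$ clipped to $[-\eta,\eta]$. Clipping does not increase variances, so $\sigma(h)\le u$. Since $|h-h_0|\le h_0^2/(4\eta)$, for $f=g_t^\pm$ we have

$$
|\langle f,h-h_0\rangle|\le\frac{M(|h-h_0|)}k\le\frac{3u^2}{4\eta kA}.
$$

Write $M'$ for the functional $M$ under $(P',Q')$. Then

$$
M'(f)-M(f)=\frac{m\operatorname{Cov}_P(f,h)}{1+\mathbb E_Ph}+\frac{n\operatorname{Cov}_Q(f,h)}{1+\mathbb E_Qh}.
$$

Both means of $h$ have absolute value at most $\min\{\eta,u\sqrt{3/(kA)}\}$. By Cauchy–Schwarz and (12), the absolute values of the two numerators sum to at most $\sigma(f)\sigma(h)\le u\sqrt{3/k}$. Therefore

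$$
|M'(f)-M(f)-\langle f,h\rangle|\le\frac{10u^2}{3k\sqrt A}.
$$

The two errors total at most $2u^2/(\eta kA)$.

Finally, $dQ'/dP'=\rho/\kappa'$ for some $\kappa'>0$. Identity (4) for this pair, together with monotonicity in $t$, gives $D'\ge\min_\pm M'(g_t^\pm)$. This proves (13).

**Step 2: realization by a GFlowNet.** In the ratio class, use the one-step model for $(P',Q',\kappa')$.

In the rollout class, keep the graph and $P_B$. Let $H(s)$ be the expected value of $1+h(x)$ when the forward policy is run from $s$. Define

$$
R'=(1+h)R,\qquad P_F'(s'\mid s)=P_F(s'\mid s)\frac{H(s')}{H(s)},\qquad Z'=ZH(s_0).
$$

Telescoping gives $P_F'(\tau)=P_F(\tau)(1+h(x))/H(s_0)$. Every balance ratio is unchanged, as are both conditional laws of a trajectory given its terminal state.

In either class, the new model has terminal error $D'$. The certificate's observations are obtained from the $P'$- and $Q'$-samples by the same kernel as in the original model. Write $\Pr'$ for probability under the new model.

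**Step 3: change of measure.** Each sample has a density ratio $1+y_i$ between the new and old laws, with

$$
\mathbb Ey_i=0,\qquad 1+y_i\ge\frac{1-\eta}{1+\eta},\qquad \sum_i\mathbb Ey_i^2\le\frac{u^2}{(1-\eta)^2}.
$$

For $0<\lambda\le1$, Taylor's theorem gives

$$
\mathbb E(1+y_i)^{-\lambda}\le1+\frac{\lambda(1+\lambda)}2\Big(\frac{1+\eta}{1-\eta}\Big)^3\mathbb Ey_i^2.
$$

Also $(1+\eta)^3(1-\eta)^{-5}\le e^{9\eta}$. By independence and Hölder's inequality, every event $\mathcal E$ satisfies

$$
\begin{aligned}
\Pr(\mathcal E)&\le{\Pr}'(\mathcal E)^{\lambda/(1+\lambda)}\Big(\prod_i\mathbb E(1+y_i)^{-\lambda}\Big)^{1/(1+\lambda)}\\
&\le{\Pr}'(\mathcal E)^{\lambda/(1+\lambda)}\exp\big(\lambda e^{9\eta}u^2/2\big).
\end{aligned} \tag{14}
$$

**Step 4: unobserved modes.** For $0<\zeta<1$ and small $\xi>0$, attach two new terminal children to $s_0$ in the model of Step 2. Give them target masses $(\zeta-\xi,\xi)$ and forward masses $(\xi,\zeta-\xi)$. Multiply the old forward probabilities at $s_0$ by $1-\zeta$, and divide $Z'$ by $1-\zeta$.

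The old ratios are preserved, and the terminal error becomes $(1-\zeta)D'+\zeta-2\xi$. With probability at least $(1-\zeta)^N$, no new leaf is sampled. Conditional on this event, the observations have law $\Pr'$. Using validity and letting $\xi\downarrow0$ yields

$$
{\Pr}'\big(B<D'+\zeta(1-D')\big)\le\alpha(1-\zeta)^{-N}. \tag{15}
$$

For $\zeta=0$, this holds directly by validity. The choice $h=0$, $\zeta=0$ also shows that $\Pr(B<D^\star)\le\alpha$.

Combining (13), (14) and (15), we obtain

$$
\Pr\big(B<\omega+\zeta(1-\omega)\big)\le\big(\alpha(1-\zeta)^{-N}\big)^{\lambda/(1+\lambda)}\exp\big(\lambda e^{9\eta}u^2/2\big). \tag{16}
$$

Take $\zeta=0$, $u=(1-\varepsilon)\sqrt{2\ell}$, $\eta=\varepsilon/9$ and $\lambda=\varepsilon/2$. Since $e^\varepsilon(1-\varepsilon)\le1$, the logarithm of the right side is at most

$$
-\lambda\ell\Big(\frac1{1+\lambda}-(1-\varepsilon)\Big)\le-\frac{\varepsilon^2\ell}4.
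$$

The error term in (13) is at most $36\ell/(\varepsilon kA)$. $\square$

### A.6 Proof of Theorem 3.7

In part (b), we take $\alpha_\varepsilon<\min(\varepsilon,0.1)$. In both parts, $\Pr(B<D^\star)\le\alpha$ then forces $D^\star\le d$. We also have $r_\alpha^2\le C\ell$.

**(a)** Let $N=m+n$. Apply (16) with sample-size bounds $(N,N)$, whose total is $2N$, and with

$$
\lambda=1,\qquad \eta=\frac1{10},\qquad u=\frac{\sqrt\ell}{80},\qquad \zeta=1-e^{-\ell/(20N)}.
$$

The right side is at most $\alpha^{0.4}<1/2$. Since $\Pr(B\le d)\ge1/2$, it follows that $d\ge\omega+\zeta(1-\omega)$.

In particular, $\omega,\zeta\le1/2$, and so $\zeta\ge\ell/(40N)$. Using $1-D^\star\ge1/2$ in (13), we get

$$
d\ge\omega+\frac\zeta2\ge\Omega^\star_{N,N}\Big(\frac{\sqrt\ell}{80}\Big)-\frac\ell{160N}+\frac\ell{80N}=\Omega^\star_{N,N}\Big(\frac{\sqrt\ell}{80}\Big)+\frac\ell{160N}.
$$

Proposition 3.6(i) with $\alpha'=\alpha$, together with (8), gives with probability at least $1-\alpha$

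$$
U^\star\le\Omega^\star_{N,N}\big(2r_\alpha\sqrt{N/m'}\big)+\frac{C\ell}{m'}.
$$

This is at most $d$ once $m'/N$ exceeds a universal constant.

**(b)** Put $(\tilde m,\tilde n)=(m',n')/(1+\varepsilon)$ and $k'=\min(m',n')$. We have $r_\alpha/\sqrt{2\ell}\to1$ as $\alpha\to0$, and $(1+\varepsilon)^{-1/2}<1-\varepsilon/4$. We can therefore choose $\alpha_\varepsilon$ so that every $\alpha\le\alpha_\varepsilon$ satisfies

$$
\alpha^{\varepsilon^2/64}<\varepsilon,\qquad \frac{r_\alpha+r_\varepsilon}{\sqrt{1+\varepsilon}}\le u:=(1-\varepsilon/4)\sqrt{2\ell}.
$$

The certificate $B$ uses at most $(\tilde m,\tilde n)$ samples. Proposition 3.6(ii), with $\varepsilon/4$ in place of $\varepsilon$, gives

$$
d\ge\Omega^\star_{\tilde m,\tilde n}(u)-\frac{C\ell}{\varepsilon k'(1-d)}.
$$

Proposition 3.6(i) with $\alpha'=\varepsilon$, together with (8), gives with probability at least $1-\varepsilon$

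$$
U^\star\le\Omega^\star_{\tilde m,\tilde n}(u)+\frac{C\ell}{k'(1-d)}.
$$

Combining these two inequalities proves the theorem. $\square$
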